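# Unions of Periodic Patterns with Periods up to $L$ Can Be Forecast from $L^{1+o(1)}$ Observations in Windows of Length $L^{2+\kappa}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An event with several periods can be modeled as a union of timeslots, each given by an integer period and an offset. There are about $L^2/2$ timeslots with period at most $L$, and general learning bounds ask for at least that many observations when the number of patterns is unrestricted. We show that nearly $L$ observations suffice. Fix $\kappa>0$. We prove that every set of timeslots with periods at most $L$ has a subset of $L^{1+o(1)}$ members that covers the same timestamps, apart from a vanishing fraction of every window of length at least $L^{2+\kappa}$. In such a window, a multiplicative update algorithm therefore forecasts the event with any fixed accuracy from $L^{1+o(1)}$ randomly sampled observations, under random noise of a fixed known rate below $1/2$. For windows of length at least $L^6$, or windows with a random starting time, the number of observations necessary and sufficient for a small fixed error is $L\exp(\Theta(\log L/\log\log L))$.

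## 1 INTRODUCTION

Many events have several periodic causes, and an observer sees only whether at least one cause is active. A server, for example, is busy whenever one of its scheduled jobs runs. A monitor that does not know the schedule probes the server now and then, and some of its readings are wrong. It must still predict when the server will be busy, so that it can flag unexpected activity.

Yuan et al. [1] model such an event as a union of *timeslots*, that is, residue classes. They prove that their coverage score is NP-hard to maximize, and their heuristic TiCom performs well in experiments with up to ten periods. This leaves a basic question: how much data does an arbitrary mixture require? A single pattern of period $L$ already requires on the order of $L$ observations. Three obstacles stand in the way of a similar bound for mixtures.

- **Obstacle 1: Many candidates.** Any subset of the $L(L+1)/2$ timeslots may be active, so counting parameters gives a quadratic bound.
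- **Obstacle 2: Shared factors.** Timeslots whose periods share factors can overlap heavily. Many of them may each explain a few timestamps that no other explains.
- **Obstacle 3: Short windows.** The common period of a mixture can be exponential in $L$. A window of polynomial length shows a tiny and possibly atypical part of it.

We overcome these obstacles by showing that a nearly linear number of timeslots always explains almost everything. Write $\lambda=\log L/\log\log L$. Our contributions, all for large $L$ and integer periods at most $L$, are as follows.

- **Compression (Theorem 1).** For fixed $\kappa,\delta>0$, every set of timeslots has a subset of at most $L^{1+\delta}$ members that loses only a polynomially small fraction of every window of length at least $L^{2+\kappa}$.
- **Lower bound (Theorem 2).** For every window length and fixed $0<\delta<1$, a budget of $Le^{(1-\delta)\lambda}$ observations forces an error of at least $\delta/30$.
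- **Algorithm (Theorem 3).** Under random sampling and random noise of known rate, $L^{1+\delta}$ observations give any fixed accuracy in windows of length at least $L^{2+\kappa}$. This improves to $Le^{O(\lambda)}$ if the length is at least $L^6$ or the starting time is random.

The results are asymptotic, and we report no experiments. Section 2 reviews related work and Section 3 defines the task. Section 4 presents the theorems, the lower bound construction and the algorithm. Section 5 proves the compression theorem, and Section 6 concludes.

## 2 RELATED WORK

### 2.1 Period Detection

Li et al. [2] detect a single period from incomplete observations. Yuan et al. [1] treat several periods, and our observation model is the one that generates their synthetic data. Data length and recovery guarantees are known for *sums* of periodic signals [3, 4]. They rest on linearity and do not apply to unions.

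### 2.2 Learning Disjunctions

A union of timeslots is a disjunction over $O(L^2)$ features. Winnow [5] and its relatives [6] learn a disjunction at a cost nearly linear in its size, which here may be quadratic in $L$. We know of no earlier bound $L^{2-c}$, with $c>0$, for arbitrary unions. Our algorithm combines known devices: Winnow, the product update of [7], the clipped linear predictor update of [8], and unbiased label correction [9].

### 2.3 Sparsification and Limited Independence

By the Chinese Remainder Theorem, a union of timeslots is a DNF formula over large alphabets. Gopalan, Meka and Reingold [10] initiated DNF sparsification. Lovett, Wu and Zhang [11] showed that, on uniform bits and for constant error, $2^{O(k)}$ terms of a width-$k$ DNF suffice. Lemma 4 adapts their selection of terms by how often they are the first satisfied.

A window of length $L^c$ is loosely analogous to a $ck$-wise independent input. Cavalar et al. [12] and Sheshadri [13] prove sunflower lemmas for such inputs, and [13] is the closest work to ours. It compares two monotone DNFs under $202k$-wise independence, and it bounds the probability of missing one spread family under $2k$-wise independence. We take from it the ideas of thinning the input, forcing a selected term, and truncating only outside a term. Splitting by the first satisfied term also appears in Razborov's proof of Bazzi's theorem [14]. Lemma 3 is a form of global hypercontractivity [15, 16].

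The step that reaches the exponent $2+\kappa$ for arbitrary families is, to our knowledge, new. We expand over the divisors of the forced period, control the small divisors by moments, and recurse on the large ones.

## 3 PROBLEM SETTING AND OBJECTIVE

**Definition 1.** The *timeslot* $[l:i]$ is the set of integers congruent to $i$ modulo its period $l$. For a set $S$ of timeslots, $P_S$ is their union, and
$$\operatorname{load}(S)=\sum_{[l:i]\in S}\frac1l .$$
All periods are at most $L$, so $|S|\le L\cdot\operatorname{load}(S)$.

**Definition 2.** A *window* $I$ is a set of $n$ consecutive integers. The clean sequence is $x_t=\mathbf 1[t\in P_S]$. Each $t\in I$ is observed independently with probability $\eta$. If $t$ is observed, then $o_t=2x_t-1$, with the sign flipped independently with probability $\beta<1/2$. Otherwise $o_t=0$.

**Definition 3.** A *forecaster* knows $L$ and $\beta$, and predicts each $x_t$ from the observations before $t$. Its *error* is the expected fraction of $I$ that it predicts wrongly. The window has *random phase* if its starting time is uniform modulo $\operatorname{lcm}(1,\dots,L)$. In that case the expectation includes the starting time.

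A forecaster also detects anomalies: flagging the observations that contradict it gives a wrong verdict only where the forecast is wrong. We aim at the clean sequence because the generating periods need not be identifiable. For example, $\{[10:0],[10:5]\}$ and $\{[15:0],[15:5],[15:10]\}$ have the same union.

**Problem Objective.** Find the expected number of observations $\eta n$ needed to achieve a small error for every $S$.

Logarithms are natural. We use the prime number theorem, and the standard facts that an integer at most $L^4$ has $O(\lambda)$ distinct prime factors and $e^{O(\lambda)}$ divisors.

## 4 PROPOSED MODEL

### 4.1 Model Formulation

We replace the true set of timeslots by a subset of small load. The same subset works for all sufficiently long windows.

**Theorem 1.** *Let $S$ be any set of timeslots with periods at most $L$.*

*(a) For all $\kappa,\delta>0$ there is $a>0$ such that the following holds for $L\ge L_0(\kappa,\delta)$. Some $S'\subseteq S$ has load at most $L^\delta$ and satisfies*
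$$|I\cap P_S\setminus P_{S'}|\le L^{-a}|I|\quad\text{for every window with }|I|\ge L^{2+\kappa}.$$

*(b) There is an absolute constant $C_0$ such that the following holds for large $L$ and all $0<\varepsilon<1$. Some $S'\subseteq S$ has load at most $\varepsilon^{-10}e^{C_0\lambda}$ and satisfies*
$$|I\cap P_S\setminus P_{S'}|\le\varepsilon|I|\quad\text{for every window with }|I|\ge L^6.$$

The proof is in Section 5. The algorithm never needs to compute $S'$.

### 4.2 Problem Complexity

**Theorem 2.** *Fix $0<\delta<1$ and let $L$ be large. If $\eta n\le Le^{(1-\delta)\lambda}$, then every forecaster has error at least $\delta/30$ for some $S$. This holds for every fixed window and for random phase. It holds even if $\beta=0$ and $x_t$ is predicted from all observations other than $o_t$.*

**Proof:** We construct a random $S$ and bound the error at an arbitrary fixed timestamp $t$.

First we choose parameters. Put $\gamma=\delta/4$ and $y=\log L\cdot\log\log L$. Let $k$ be the largest integer with $((1+\gamma)y)^{k+1}\le L$. Then
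$$k=(1+o(1))\lambda,\qquad y^k\ge Le^{-(\gamma+o(1))\lambda}.$$
By the prime number theorem, there is a set $\mathcal P$ of $h=\lceil k/\gamma\rceil$ primes in $(y,(1+\gamma)y]$.

Let $\theta=(1-\gamma)k/h<1/4$, let $Z\sim\operatorname{Bin}(h,\theta)$, and put $\pi=\Pr(Z\ge k)$. Chebyshev's inequality gives $\pi=o(1)$. For $k\le j\le h$,
$$\frac{\Pr(Z=j+1)}{\Pr(Z=j)}=\frac{(h-j)\theta}{(j+1)(1-\theta)}\le\frac{h\theta}{k}=1-\gamma .$$
Hence $\Pr(Z=k)\ge\gamma\pi$.

Second, we build $S$. Take $R=\lfloor1/\pi\rfloor$ layers. In each layer, mark each residue of each $p\in\mathcal P$ independently with probability $\theta$. Consider the timeslots whose period is a product of distinct primes of $\mathcal P$ and whose residues at these primes are all marked in one common layer. Those with $k+1$ primes are *mandatory* and belong to $S$. Those with $k$ primes are *optional*, and each belongs to $S$ according to its own fair coin.

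Third, we examine $t$. Call it *critical* if exactly $k$ of its residues are marked in one layer and fewer than $k$ are marked in every other layer. For large $L$, this has probability
$$R\Pr(Z=k)(1-\pi)^{R-1}\ge\gamma(e^{-1}-o(1))\ge\gamma/3 .$$
Condition on the marks at the residues of $t$, and suppose that $t$ is critical. Then $t$ lies in no mandatory timeslot and in exactly one optional timeslot $s=[l:t]$. Thus $x_t$ is the coin of $s$.

Call $t+jl$, with $j\ne0$, *exposed* if it lies in no mandatory timeslot. For each $p\in\mathcal P$ not dividing $jl$, the mark of $t+jl$ in the layer of $s$ is independent of the conditioning. Any one such mark puts $t+jl$ in a mandatory timeslot. If $\nu(j)$ primes of $\mathcal P$ divide $j$, the probability of exposure is therefore at most
$$(1-\theta)^{h-k-\nu(j)}\le2^{\nu(j)}e^{-(1-2\gamma)k}.$$
Also $\sum_{1\le j\le J}2^{\nu(j)}\le J\prod_{p\in\mathcal P}(1+1/p)\le2J$. So the expected number of exposed and observed timestamps is at most
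$$4\eta(n/l)e^{-(1-2\gamma)k}\le e^{-(\gamma-o(1))\lambda}=o(1).$$

Finally, suppose that no exposed timestamp is observed. This event is independent of the coin of $s$, and on it the available observations do not depend on that coin. The prediction is then wrong with probability $1/2$. The error at $t$ is thus at least $(1-o(1))\gamma/6\ge\delta/30$. Averaging over $t$, and over the phase if it is random, yields a fixed $S$ with this error. ∎

### 4.3 Solution

Algorithm 1 keeps a weight for every timeslot. It raises or lowers the weights of the timeslots that cover each observation.

> **Algorithm 1: Weighted Timeslot Coverage**
>
> **Input:** $L$, $\beta$, and an accuracy parameter $0<\alpha\le1$.
>
> Set $b=2/(1-2\beta)$, and set $v_s=L^{-2}$ for every timeslot $s$.
>
> For each timestamp $t$ in turn:
>
> 1. Compute $Z_t=\sum_{s\ni t}v_s$ and $p_t=\min(Z_t,1)$. Predict $\mathbf 1[p_t\ge1/2]$.
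> 2. If $o_t\ne0$, multiply $v_s$ by $1+a_t$ for every $s\ni t$, where
> $$y_t=\frac12\Big(1+\frac{o_t}{1-2\beta}\Big),\qquad a_t=\frac{\alpha}{b^2}\cdot\frac{y_t-p_t+\alpha}{\max(1,Z_t)}.$$

Each prediction or update takes $O(L)$ arithmetic operations, and the algorithm stores $O(L^2)$ numbers.

**Lemma 1.** *Run Algorithm 1 on a fixed list of $n$ distinct timestamps. Let $S'\subseteq S$, and let $\varepsilon_0$ be the fraction of the list that lies in $P_S\setminus P_{S'}$. Then*
$$\frac1n\sum_t\mathbb E(x_t-p_t)^2\le\alpha+\varepsilon_0+\frac{b^2(1+2|S'|\log L)}{\alpha\eta n}.$$

**Proof:** We have $|y_t-p_t+\alpha|\le b$, so $|a_t|\le1/2$ and the weights stay positive. The potential
$$\Pi=\sum_sv_s-\sum_{s\in S'}(1+\log v_s)$$
is nonnegative, and initially it is at most $1+2|S'|\log L$.

Suppose $t$ is observed and lies in $k$ members of $S'$. We drop the subscript $t$. Since $\log(1+a)\ge a-a^2$, the potential increases by at most $a(Z-k)+ka^2$. Put $\theta=\alpha/b^2$ and $\bar Z=\max(1,Z)$. Given the past, $\mathbb Ey=x$, so
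$$\mathbb Ea=\theta(x-p+\alpha)/\bar Z,\qquad\mathbb Ea^2\le\theta\alpha/\bar Z .$$
The expected increase is therefore at most $\theta\,[(x-p)(Z-k)/\bar Z+\alpha]$. There are three cases for the first term in the bracket.

- If $x=0$, then $k=0$ and the term equals $-p^2$.
- If $x=1$ and $Z\ge1$, it equals $0=-(x-p)^2$.
- If $x=1$ and $Z<1$, it equals $(1-p)(p-k)\le-(1-p)^2+\mathbf 1[k=0]$.

Including the probability of observing $t$, the expected increase is at most
$$\eta\theta\big(\alpha+\mathbf 1[t\in P_S\setminus P_{S'}]-(x-p)^2\big).$$
Sum over $t$ and use $\Pi\ge0$. ∎

**Theorem 3.** *There is an absolute constant $C$ with the following property. Fix $\beta<1/2$ and $\varepsilon,\kappa,\delta>0$, and let $L$ be large. Suppose that one of these conditions holds:*

*(a) $n\ge L^{2+\kappa}$ and $\eta n\ge L^{1+\delta}$;*

*(b) $n\ge L^6$ and $\eta n\ge Le^{C\lambda}$;*

*(c) the window has random phase and $\eta n\ge Le^{C\lambda}$.*

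*Then, for every $S$, Algorithm 1 with a suitable $\alpha=\alpha(\varepsilon)$ has error at most $\varepsilon$. Given the whole observation sequence, one can also output a set of timeslots whose union differs from $P_S$ on at most $\varepsilon n$ timestamps of the window in expectation.*

**Proof:** In case (a), apply Theorem 1(a) with $\delta/2$. In cases (b) and (c), apply Theorem 1(b) with error $\alpha$ and take $C=C_0+1$. In case (c), the periodic set $P_S\setminus P_{S'}$ has density at most $\alpha$, as we see from a long window consisting of whole common periods.

In all cases $\mathbb E\varepsilon_0\le\alpha$, and the last term in Lemma 1 is $o(1)$. The mean squared error is thus at most $3\alpha$. A wrong prediction has $(x_t-p_t)^2\ge1/4$, so the error is at most $12\alpha$.

To output timeslots, run the algorithm on $\lceil\alpha n\rceil$ distinct random timestamps of $I$ in random order. The same bound $3\alpha$ holds for large $L$. Stop just before a uniformly random step and freeze the weights. The next timestamp is uniform among those not yet processed, and fewer than $\alpha n$ have been processed. So the frozen weights have expected mean squared error at most $4\alpha$ over $I$.

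Now select each timeslot $s$ independently with probability $1-e^{-cv_s}$, where $c\ge1$. A timestamp stays uncovered with probability $e^{-cZ_t}$. The probability of a mistake is at most $e^{-c/2}+4(1-p_t)^2$ if $x_t=1$, and at most $cp_t$ if $x_t=0$. By Cauchy–Schwarz, the expected fraction of mistakes is at most $e^{-c/2}+16\alpha+2c\sqrt\alpha$. Choose $c$ large and then $\alpha$ small. ∎

For fixed $\beta<1/2$ and fixed $0<\varepsilon<1/60$, Theorems 2 and 3 show that the number of observations needed is $Le^{\Theta(\lambda)}$ whenever $n\ge L^6$ or the phase is random.

## 5 PROOF OF THE COMPRESSION THEOREM

We first select $S'$ in an auxiliary product space. For a timestamp covered by a timeslot of period $l$, we then write the number $1$ as a sum of terms indexed by divisors of $l$. Outside $P_{S'}$, the terms of small divisors are rarely large. A large term at a large divisor places the timeslot inside one of a few *cores*, where we can recurse.

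### 5.1 Settings

Let $V$ be a finite set of pairwise coprime integers greater than 1. For $A\subseteq V$, put $m_A=\prod_{m\in A}m$. A *$V$-timeslot* is a timeslot with period $m_A$ for some $A$, which we call its *support*.

It suffices to treat sets of $V$-timeslots. For each prime $p\le L$, choose an exponent $a_p\ge1$ independently with $\Pr(a_p=a)=1/(a(a+1))$, and let $V=\{p^{a_p}\}$. An integer $l\le L$ with $\tau(l)$ divisors has the form $m_A$ with probability at least $\tau(l)^{-2}=e^{-O(\lambda)}$. By a union bound, some $e^{O(\lambda)}$ choices of $V$ serve all $l\le L$. We split $S$ accordingly and compress each part. This multiplies the load and the loss by $e^{O(\lambda)}$.

Fix $V$, and let $S$ consist of $V$-timeslots with periods at most $L_1\le L$. Identify $\Omega=\mathbb Z/m_V$ with $\prod_{m\in V}\mathbb Z/m$, and write $t_A$ for the coordinates of $t$ in $A$. For functions on $\Omega$, the symbols $\mathbb E$ and $\|\cdot\|$ denote the mean and the $L^2$ norm under the uniform measure. The symbol $\mathbb E_I$ denotes the average over a window $I$ of length $n$.

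We write $X\lesssim Y$ for $X\le e^{O(\lambda)}Y$. In particular, $2^{|B|}\lesssim1$ whenever $m_B\le L^4$. Implied constants are absolute until Section 5.6. Let $w=O(\lambda)$ bound $|A|$ for all $A$ with $m_A\le L$.

Every function $\varphi$ on a finite product probability space has an orthogonal *Efron–Stein decomposition* $\varphi=\sum_K\varphi_K$. The component $\varphi_K$ depends only on the coordinates in $K$ and has mean zero in each of them.

### 5.2 Two Inequalities

For $Q\ge1$, let $H(D,Q)$ be the span of the real functions that depend only on $t_{D\cup K}$ for some $K$ with $m_K\le Q$. A product of members of $H(D,Q)$ and $H(D,Q')$ lies in $H(D,QQ')$.

**Lemma 2.** *Let $\varphi\in H(D,Q)$.*

*(i) If $n\ge m_DQ^2$, then $\mathbb E_I\varphi^2\le3\|\varphi\|^2$.*

*(ii) For every $t$, $\varphi(t)^2\le Q^2\,\mathbb E[\varphi^2\mid t_D]$.*

**Proof:** On the class $t=r+m_Du$, we can write $\varphi=\sum_\xi c_\xi e^{2\pi i\xi u}$, where $\xi$ ranges over the at most $Q^2$ fractions in $[0,1)$ with denominator at most $Q$. The sum $\sum|c_\xi|^2$ is the mean of $\varphi^2$ on this class. Cauchy–Schwarz gives (ii).

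The large sieve [17], in dual form, states that over any $N$ consecutive values of $u$,
$$\sum_u\Big|\sum_\xi c_\xi e^{2\pi i\xi u}\Big|^2\le(N+Q^2)\sum_\xi|c_\xi|^2 .$$
Here $N+Q^2\le n/m_D+1+Q^2\le3n/m_D$. Summing over $r$ gives (i). ∎

**Lemma 3.** *For $q\ge2$, put $c=q2^q$. Every real function $\varphi$ on a finite product probability space satisfies*
$$\mathbb E|\varphi|^q\le\sum_B\mathbb E\Big(\sum_{K\supseteq B}c^{2|K|}\,\mathbb E[\varphi_K^2\mid t_B]\Big)^{q/2}.$$

**Proof:** Let $T\psi=\sum_Kc^{-|K|}\psi_K$ and $\Delta_B\psi=\sum_{K\supseteq B}\psi_K$. We prove, for $\psi$ with values in any Euclidean space, that
$$\mathbb E|T\psi|^q\le\sum_B\mathbb E\big(\mathbb E[|\Delta_B\psi|^2\mid t_B]\big)^{q/2}.\tag{1}$$
The lemma follows with $\psi=T^{-1}\varphi$, because the components with $K\supseteq B$ remain orthogonal given $t_B$.

The Hessian of $|z|^q$ has norm at most $q^2|z|^{q-2}$. For a fixed vector $z$ and a random vector $X$ of mean zero, Taylor's formula therefore gives
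$$\mathbb E|z+X/c|^q\le|z|^q+|z|^{q-2}\mathbb E|X|^2+\mathbb E|X|^q\le(\mathbb E|z+X|^2)^{q/2}+\mathbb E|X|^q.\tag{2}$$

We induct on the number of coordinates. With no coordinates, (1) is an equality. Otherwise single out a coordinate $m$, and let $T'$ be the operator $T$ on the others. Applying (2) in coordinate $m$ gives
$$\mathbb E|T\psi|^q\le\mathbb E\big(\mathbb E_{t_m}|T'\psi|^2\big)^{q/2}+\mathbb E|T'\Delta_{\{m\}}\psi|^q .$$
For the first term, regard $\psi$ as taking values in the Euclidean space of functions of $t_m$. Induction bounds it by the terms of (1) with $m\notin B$. For the second term, apply induction for each fixed $t_m$. This gives the terms with $m\in B$. ∎

### 5.3 Selecting Timeslots

Let $\sigma>0$. Define independent random variables $Y_m$ for $m\in V$. With probability $m^{-\sigma}$, the variable $Y_m$ is a uniform residue modulo $m$. Otherwise it is a blank $*$. We say that $Y$ *matches* $[m_A:r]$ if $Y_m=r\bmod m$ for all $m\in A$.

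List $S$ as $s_1,s_2,\dots$, with supports $A_i$ and periods $l_i$. Let $F^{(i)}(Y)$ indicate that $s_i$ is the first timeslot matched. Then $F=\sum_iF^{(i)}$ indicates that some timeslot is matched. Let $g_i$ be the probability that no earlier timeslot is matched, given that $s_i$ is. Thus $\mathbb EF^{(i)}=l_i^{-1-\sigma}g_i$. We select
$$S'=\{s_i:g_i\ge L^{-4\sigma}\}.$$

**Lemma 4.** *We have $\operatorname{load}(S')\le L^{5\sigma}$ and $\sum_{s_i\notin S'}\mathbb EF^{(i)}\lesssim L^{-2\sigma}$.*

**Proof:** The first claim follows from $\sum_il_i^{-1-\sigma}g_i\le1$.

For the second, blank each coordinate once more, independently with probability $1/2$. Then $s_i$ is the first match with probability $2^{-|A_i|}l_i^{-1-\sigma}g_i'$, where $g_i'$ is the new conditional probability.

For $B\subseteq V\setminus A_i$, let $g_i(B)$ be the probability, given that $Y$ matches $s_i$, that $Y$ matches no earlier timeslot with support inside $A_i\cup B$. Let $B^c$ be the complement of $B$ in $V\setminus A_i$. Independence gives $g_i\le g_i(B)g_i(B^c)$. For a uniformly random $B$,
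$$g_i'=\mathbb E_B\,\tfrac12\big(g_i(B)+g_i(B^c)\big)\ge\sqrt{g_i}.$$
Hence $\sum_il_i^{-1-\sigma}\sqrt{g_i}\le2^w$. Outside $S'$ we have $g_i\le L^{-2\sigma}\sqrt{g_i}$, which proves the claim. ∎

### 5.4 Expanding the Coverage Function

We now turn functions of $Y$ into functions of $t$. Consider one coordinate $m$ and put $\theta=m^{-\sigma}$. For a function $g$ on $\mathbb Z/m\cup\{*\}$, let $\bar g$ be its average over $\mathbb Z/m$. Define three functionals:
$$\mu(g)=\theta\bar g+(1-\theta)g(*),\qquad f_t(g)=g(t_m)-\mu(g),\qquad u_t(g)=\theta(g(t_m)-\bar g).$$
They satisfy
$$(\mu+f_t)(g)=g(t_m),\qquad(\mu+u_t)(g)=\theta g(t_m)+(1-\theta)g(*).\tag{3}$$

From now on, $J$ and $K$ denote disjoint subsets of $V$. For a function $G(Y)$, define $G_{J,K}(t)$ by applying $f_t$ in the coordinates of $J$, $u_t$ in those of $K$, and $\mu$ elsewhere. This function depends only on $t_{J\cup K}$ and has mean zero in each coordinate of $K$. A single subscript, as in $G_B$, denotes an Efron–Stein component under the law of $Y$.

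**Lemma 5.** *(i) $\|G_{J,K}\|^2\le(m_J/m_K)^\sigma\|G_{J\cup K}\|^2$.*

*(ii) If $|G|\le1$ and $B\cap J=\emptyset$, then for every value of $t_{J\cup B}$,*
$$\sum_{K\supseteq B}m_K^\sigma\,\mathbb E[G_{J,K}^2\mid t_{J\cup B}]\le4^{|J\cup B|}.$$

**Proof:** The functionals $f_t$ and $u_t$ annihilate constants, and $\mu$ annihilates functions of mean zero. So only the component $G_{J\cup K}$ contributes to $G_{J,K}$. For $g$ of mean zero,
$$\mathbb E_tf_t(g)^2\le\theta^{-1}\|g\|^2,\qquad\mathbb E_tu_t(g)^2\le\theta\|g\|^2 .$$
Operator norms multiply under tensor products, which proves (i).

For (ii), fix $t_{J\cup B}$, and apply $f_t$ on $J$ and $u_t$ on $B$. The result is a function $G'$ of the remaining coordinates of $Y$, with $|G'|\le2^{|J\cup B|}m_B^{-\sigma}$. Moreover $G_{J,K}=G'_{\emptyset,K\setminus B}$. By (i), the sum in (ii) is at most $m_B^\sigma\|G'\|^2$. ∎

An *array* $\Gamma$ is a family of functions $\Gamma_{J,K}$ on $\Omega$, where $\Gamma_{J,K}$ depends only on $t_{J\cup K}$, has mean zero in each coordinate of $K$, and vanishes if $m_K>L^3$. For $A\subseteq V$ and $J\subseteq D\subseteq V$, define
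$$\Gamma\langle A\rangle=\sum_{J\subseteq A}\ \sum_{K\cap A=\emptyset}\Gamma_{J,K},\qquad\Gamma[J,D]=\sum_{K\supseteq D\setminus J}\Gamma_{J,K},\qquad\partial_D\Gamma=\sum_{J\subseteq D}(-1)^{|D\setminus J|}\Gamma[J,D].$$
Since $\sum_{B\subseteq K\cap A}(-1)^{|B|}=\mathbf 1[K\cap A=\emptyset]$, we have
$$\Gamma\langle A\rangle=\sum_{D\subseteq A}\partial_D\Gamma.\tag{4}$$
By Möbius inversion, if every $\Gamma\langle A\rangle$ vanishes at $t$, then so does every $\partial_D\Gamma$. If $\Gamma_{J,K}=0$ whenever $m_K>Q$, then $\partial_D\Gamma\in H(D,Q)$.

For fixed $J$, the functions $\Gamma_{J,K}$ are orthogonal, and each occurs in $\Gamma[J,D]$ for at most $2^{|K|}$ sets $D$. So for $1\le R\le L$,
$$\sum_{m_D\le R}\|\partial_D\Gamma\|^2\lesssim\sum_{m_D\le R}\sum_{J\subseteq D}\|\Gamma[J,D]\|^2\lesssim\sum_{m_J\le R}\sum_K\|\Gamma_{J,K}\|^2.\tag{5}$$
Each set $B$ has $2^{|B|}$ representations as $J\cup K$. Hence we also have
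$$\sum_{m_J\le L}\ \sum_{m_K\le L^3}\|G_{J\cup K}\|^2\lesssim\|G\|^2.\tag{6}$$

For $1\le Q\le L^2$, our main array is
$$\Phi^Q_{J,K}=\mathbf 1[m_K\le Q]\,F_{J,K}.$$
Suppose $t\in s_i$. By (3), summing over $J\subseteq A_i$ sets $Y_{A_i}=t_{A_i}$, which makes $F$ identically 1. Since $u_t$ annihilates constants, only $K=\emptyset$ contributes to $\Phi^Q\langle A_i\rangle(t)$. With (4), this gives
$$\sum_{D\subseteq A_i}\partial_D\Phi^Q(t)=1\qquad\text{for all }t\in s_i.\tag{7}$$

### 5.5 Windows of Length $L^6$

The next lemma shows that the terms of (7) are small outside $P_{S'}$.

**Lemma 6.** *Let $1\le R\le L$, $1\le Q\le L^2$ and $n\ge R(L_1Q)^2$. Then*
$$\sum_{m_D\le R}\mathbb E_I\Big[\mathbf 1[t\notin P_{S'}]\,(\partial_D\Phi^Q)^2\Big]\lesssim(R/Q)^\sigma .$$

**Proof:** Define a second array, which truncates each selected timeslot only outside its own support:
$$\Psi_{J,K}=\sum_{s_i\in S'}\mathbf 1[m_{K\setminus A_i}\le Q]\,F^{(i)}_{J,K}.$$

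We first show that $\Psi\langle A\rangle(t)=0$ for every $A$ when $t\notin P_{S'}$. Fix $s_i\in S'$. In its contribution, the sets $J\subseteq A$ and $K\cap A_i\subseteq A_i\setminus A$ are summed without restriction. So each coordinate $m\in A_i$ receives $\mu+f_t$ or $\mu+u_t$. By (3), these functionals read only the values $t_m$ and $*$. Since $t\notin s_i$, there is an $m\in A_i$ at which both values force $F^{(i)}=0$. The contribution is therefore zero.

It follows that $\partial_D\Phi^Q=\partial_D\Lambda$ outside $P_{S'}$, where $\Lambda=\Phi^Q-\Psi$. This array vanishes for $m_K>L_1Q$. By Lemma 2(i) and (5), it remains to prove
$$\sum_{m_J\le R}\sum_K\|\Lambda_{J,K}\|^2\lesssim(R/Q)^\sigma .$$

If $m_K\le Q$, then $\Lambda_{J,K}=G_{J,K}$ for the indicator $G=\sum_{s_i\notin S'}F^{(i)}$. By Lemma 5(i), (6) and Lemma 4, these terms contribute $\lesssim R^\sigma L^{-2\sigma}\le(R/Q)^\sigma$.

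If $Q<m_K\le L_1Q$, then $\Lambda_{J,K}=-\Psi_{J,K}$. Möbius inversion on the subsets of $K$ gives coefficients $b_K(B)$, independent of $i$, such that
$$\mathbf 1[m_{K\setminus A_i}\le Q]=\sum_{B\subseteq K\cap A_i}b_K(B),\qquad|b_K(B)|\le2^{|K|}.$$
Let $G^B$ be the sum of the $F^{(i)}$ with $s_i\in S'$ and $A_i\supseteq B$. Then $\Psi_{J,K}=\sum_{B\subseteq K}b_K(B)G^B_{J,K}$. Cauchy–Schwarz and Lemma 5(i) give
$$\|\Psi_{J,K}\|^2\lesssim(R/Q)^\sigma\sum_B\|G^B_{J\cup K}\|^2 .$$
Sum over $J$ and $K$ using (6). The $F^{(i)}$ indicate disjoint events, so
$$\sum_B\|G^B\|^2\le\sum_i2^{|A_i|}\,\mathbb EF^{(i)}\le2^w .$$
This completes the proof. ∎

**Proof of Theorem 1(b):** Take $R=L_1=L$ and $Q=L^{3/2}$. By (7) and Cauchy–Schwarz, every $t\in P_S$ satisfies
$$\sum_{m_D\le L}(\partial_D\Phi^Q(t))^2\ge2^{-w}.$$
For $n\ge L^6$, Lemma 6 therefore bounds the fraction of $I$ in $P_S\setminus P_{S'}$ by $\lesssim L^{-\sigma/2}$.

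After the splitting of Section 5.1, the loss is at most $e^{C_1\lambda}L^{-\sigma/2}$ and the load is at most $e^{C_1\lambda}L^{5\sigma}$, for an absolute constant $C_1$. Choose $\sigma$ so that $L^{\sigma/2}=e^{C_1\lambda}/\varepsilon$. ∎

### 5.6 Windows of Length $L^{2+\kappa}$

In a shorter window, Lemma 6 reaches only the small divisors $m_D$. Fix $0<\sigma\le\gamma\le1$. Implied constants may now depend on these two numbers. Put
$$\Phi=\Phi^{L^\sigma},\qquad\Phi^*=\Phi^{L^{2\gamma}},\qquad\xi=2^{-w-1}.$$
The low cutoff of $\Phi$ will control the large divisors, while the high cutoff of $\Phi^*$ suits Lemma 6. We first compare the two arrays.

**Lemma 7.** *Let $n\ge L^{25\gamma}$. The fraction of $t\in I$ such that $|\partial_D(\Phi^*-\Phi)(t)|\ge\xi$ for some $D$ with $m_D\le L^\gamma$ is $\lesssim L^{-\sigma\gamma}$.*

**Proof:** Split the range $L^\sigma<m_K\le L^{2\gamma}$ into $O(1)$ bands. Each band lies in an interval $(Q,Q^2]$, where $Q=L^\nu$ and $\sigma\le\nu<2\gamma$. Let $\Gamma$ be the part of $\Phi^*-\Phi$ in one band, and put $q=2+2\lceil2\gamma/\nu\rceil$. Then
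$$q=O(1),\qquad Q^{q/2-1}\ge L^{2\gamma},\qquad Q^q\le L^{12\gamma}.$$

Consider $h=\Gamma[J,D]$, where $J\subseteq D$ and $m_D\le L^\gamma$. For fixed $t_J$, its Efron–Stein components are the functions $F_{J,K}$ that occur in its definition. Summing only over these $K$, put
$$v_B=\sum_{K\supseteq B}\mathbb E[F_{J,K}^2\mid t_{J\cup B}].$$
Lemma 5(ii) gives $v_B\lesssim Q^{-\sigma}$ pointwise. Orthogonality gives $\sum_B\mathbb Ev_B\lesssim\|h\|^2$. Apply Lemma 3 for each fixed $t_J$ and average:
$$\mathbb Eh^q\lesssim\sum_B\mathbb Ev_B^{q/2}\lesssim Q^{-\sigma(q/2-1)}\|h\|^2\le L^{-2\sigma\gamma}\|h\|^2 .$$

Since $h^{q/2}\in H(J,Q^q)$ and $m_JQ^{2q}\le L^{25\gamma}$, Lemma 2(i) gives $\mathbb E_Ih^q\le3\,\mathbb Eh^q$. By (5), (6) and Lemma 5(i), the sum of $\|h\|^2$ over all these $J$ and $D$ is $\lesssim L^{\sigma\gamma}$. Hence
$$\sum_{m_D\le L^\gamma}\sum_{J\subseteq D}\mathbb E_I\,\Gamma[J,D]^q\lesssim L^{-\sigma\gamma}.$$

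The function $\partial_D(\Phi^*-\Phi)$ is a signed sum of $O(2^w)$ functions $h$, taken over all bands. If its absolute value reaches $\xi$, then one of them has $|h(t)|\ge e^{-O(\lambda)}$. Markov's inequality in each band completes the proof. ∎

**Lemma 8.** *For large $L$, there is a set of $V$-timeslots, called cores, with periods in $(L^\gamma,L_1]$ and load at most $L^{4\sigma}$, that has the following property. In every window with $n\ge L_1^2L^{25\gamma}$, all but at most $L^{-\sigma\gamma/2}n$ timestamps of $P_S\setminus P_{S'}$ lie in a member of $S$ that is contained in a core.*

**Proof:** Call $[m_D:t]$ a core if $L^\gamma<m_D\le L_1$ and
$$\mathbb E[(\partial_D\Phi)^2\mid t_D]\ge\xi^2L^{-2\sigma}.$$
This definition does not involve the window. By (5), (6) and Lemma 5(i), the load of the cores is at most
$$\xi^{-2}L^{2\sigma}\sum_{m_D\le L}\|\partial_D\Phi\|^2\lesssim L^{3\sigma}.$$

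Let $t\in s_i\setminus P_{S'}$, and suppose that no core contains $s_i$. By (7), some $D\subseteq A_i$ has $|\partial_D\Phi(t)|\ge2\xi$. If $m_D>L^\gamma$, then Lemma 2(ii) makes $[m_D:t]$ a core, and this core contains $s_i$. So $m_D\le L^\gamma$, and
$$|\partial_D\Phi^*(t)|\ge\xi\qquad\text{or}\qquad|\partial_D(\Phi^*-\Phi)(t)|\ge\xi .$$
Lemma 6, with $R=L^\gamma$ and $Q=L^{2\gamma}$, bounds the fraction of such timestamps in the first case by $\lesssim L^{-\sigma\gamma}$. Lemma 7 does the same for the second case. Since $e^{O(\lambda)}=L^{o(1)}$, both claims follow. ∎

**Proof of Theorem 1(a):** Put $\gamma=\min(\kappa/25,1)$. We prove the following claim by induction on $j$.

> For every $\delta>0$ there is $a>0$ such that, for large $L$, the following holds. Let $1\le L_1\le\min(L,L^{j\gamma})$. Every set of $V$-timeslots with periods at most $L_1$ has a subset of load at most $L^\delta$ that loses at most an $L^{-a}$ fraction of every window of length at least $L_1^2L^{25\gamma}$.

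For $j=0$, the only possible timeslot is $[1:0]$, and we keep it if it is present.

Let $j\ge1$. The claim for $j-1$, applied with $\delta/2$, provides an exponent $a'$. Choose $\sigma=\min(\gamma,\,a'/8,\,\delta/12)$. Take $S'$ from Section 5.3 and the cores from Lemma 8.

For a core $[m:r]$, consider the members of $S$ that it contains. The substitution $t=r+mu$ turns them into $V$-timeslots with periods at most $L_1/m\le L^{(j-1)\gamma}$. It turns the part of the window inside the core into a window of length between $n/(2m)$ and $2n/m$. Since $m\ge2$,
$$\frac{n}{2m}\ge\Big(\frac{L_1}{m}\Big)^2L^{25\gamma}.$$
The induction hypothesis therefore applies. In the original variable, it selects timeslots of load at most $L^{\delta/2}/m$ and loses at most $2L^{-a'}n/m$ timestamps.

Add the selections from all cores to $S'$. For large $L$, the total load is at most
$$L^{5\sigma}+L^{4\sigma+\delta/2}\le L^\delta .$$
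The fraction of the window lost is at most
$$L^{-\sigma\gamma/2}+2L^{4\sigma-a'}\le L^{-a},\qquad a=\tfrac13\min(\sigma\gamma,a').$$
No selection depends on the window. This proves the claim.

Take $j=\lceil1/\gamma\rceil$ and $L_1=L$. The splitting of Section 5.1 costs a factor $L^{o(1)}$, which we absorb by starting from $\delta/2$ and halving $a$. ∎

## 6 CONCLUSION

For integer periods up to $L$, under random sampling and random noise of known rate, interwoven patterns need only a factor $L^{o(1)}$ more observations than a single pattern once the window has length $L^{2+\kappa}$. The reason is that nearly all of the coverage comes from $L^{1+o(1)}$ timeslots. For windows of length at least $L^6$, or with random phase, the extra factor at small fixed error is $\exp(\Theta(\log L/\log\log L))$.

Three questions remain. First, for windows of length between $L^{2+\kappa}$ and $L^6$ we have determined the exponent of $L$, but not the size of the factor $L^{o(1)}$. Second, our use of the large sieve stops at length $L^2$, and we do not know whether compression holds in every shorter window. That question resembles the study of Nikodym sets [18]. Third, our analysis covers neither adversarial noise nor periods that are not integers.
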